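# Exact Stability Thresholds for Decoupled Local Kalman Filters, and a Variant That Is Stable for Any Structural Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marelli, Sui and Fu split the Kalman filter into decoupled local filters, whose outputs are fused only when an estimate is wanted. Each local filter uses an approximation of the global information matrix, and they gave a stability threshold for the approximation error. We consider plants with a constant state matrix and positive definite process noise covariance, and assume that the information matrix and the centralized covariance are bounded. We find the exact threshold for arbitrary symmetric approximations, and the one for positive semidefinite approximations. The latter always exceeds the published threshold. The former can be smaller, so the published condition is insufficient without semidefiniteness. We also show that, if the plant is not asymptotically stable, arbitrarily small errors can make the fused estimate diverge from the state. We then propose a variant whose local filters are stable for all errors. Its mean square error is bounded for stable and unstable plants and any fusion schedule, provided the relative errors of the consensus weights stay below a constant smaller than one. If the nodes also know an upper bound on the centralized covariance, its root mean square distance from the centralized estimate is at most linear in the fusion errors, uniformly in time.

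## 1 Introduction

In a sensor network, several nodes observe one dynamical system and exchange messages to estimate its state. The benchmark is the centralized Kalman filter, which sees all measurements. In information form, this filter needs two sums over the network. One involves the measurements and is called the *signal data*. The other involves the sensor models and is called the *structural data*. Distributed methods fall into two groups, according to how often they fuse signal data.

Methods in the first group communicate at every sample and feed the result back into the local recursions. Consensus filters [2,3] are of this kind. So is the method of [4], which decomposes a known steady-state Kalman filter and handles unstable time-invariant systems by synchronizing the nodes.

In the second group, each node filters only its own measurements, and the sum of the outputs is the centralized estimate. This sum can be formed at any time, for instance after a long network outage. Such decompositions appear in [5,6], where all sensor models are known at every node. Reinhardt, Noack and Hanebeck [7] computed the bias caused by wrong models and showed how to remove it. Marelli, Sui and Fu [1] obtained the structural data by consensus. They stated a tolerance on its error under which the local filters are stable, together with an accuracy bound.

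The tolerance in [1] is not sharp. Moreover, its accuracy bound is finite only when the local signals have bounded second moments, which excludes even an observed random walk. We address both issues, assuming that the structural data and the centralized covariance are bounded.

First, we determine the exact tolerance, for arbitrary symmetric structural estimates (Theorem 5) and for semidefinite ones (Theorem 6). For semidefinite estimates it is strictly larger than the threshold of [1], and the ratio can be arbitrarily large. For indefinite estimates we show by example that the condition of [1] does not ensure stability.

Second, we modify the method so that no tolerance on the structural error is needed, while keeping the local filters decoupled (Theorem 10). If the signal fusion weights have relative errors uniformly below one, the estimation error is bounded, also for unstable plants. If in addition a bound on the centralized covariance is known, the excess mean square error is at most quadratic in the fusion errors. The unmodified method has neither property when the plant is not asymptotically stable (Theorem 9).

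Section 2 sets up the problem and Section 3 reviews the available results. Section 4 presents the modified method. The main results are stated in Section 5 and proved in Section 6. Section 7 discusses how to evaluate the thresholds, Section 8 gives examples, and Section 9 concludes. Auxiliary lemmas are proved in the Appendix.

## 2 Problem description

**Notation 1.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf I$ for the identity, and $\preceq$ for the semidefinite order. For a random vector, $\|x\|_{\mathcal E}=(\mathcal E\|x\|^2)^{1/2}$. For symmetric $X$, the matrix $[X]_a$ is obtained by replacing every eigenvalue smaller than $a$ with $a$. A matrix is *Schur* if its spectral radius is below one. Empty products equal $\mathbf I$.

The state $x_t\in\mathbb R^N$ and the measurement of node $i\in\{1,\dots,I\}$ satisfy
$$x_t=Ax_{t-1}+w_t,\qquad y^i_t=C^i_tx_t+v^i_t,\qquad t\ge1. \tag{1}$$
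The vectors $x_0\sim\mathcal N(\mu,P)$, $w_t\sim\mathcal N(0,Q)$ and $v^i_t\sim\mathcal N(0,R^i_t)$ are mutually independent, with $P,Q,R^i_t\succ0$. We exclude the trivial case $A=0$.

The local signal and structural data are
$$\mathring\psi^i_t=C_t^{i\top}(R^i_t)^{-1}y^i_t,\qquad \mathring\Psi^i_t=C_t^{i\top}(R^i_t)^{-1}C^i_t .$$
We treat the prior as part of the first measurement. That is, with $P_1=APA^\top+Q$, we add $P_1^{-1}A\mu/I$ to each $\mathring\psi^i_1$ and $P_1^{-1}/I$ to each $\mathring\Psi^i_1$. The global data are $\psi_t=\sum_i\mathring\psi^i_t$ and $\Psi_t=\sum_i\mathring\Psi^i_t$.

**Definition 2.** Let $\Theta=(\Theta_t)_{t\ge1}$ be a sequence of symmetric matrices. Starting from $\Gamma_1=0$, put
$$\Sigma_t=(\Gamma_t+\Theta_t)^{-1},\qquad F_t=\Sigma_t\Gamma_tA,\qquad \Gamma_{t+1}=(A\Sigma_tA^\top+Q)^{-1}. \tag{2}$$
The *filter generated by* $\Theta$ maps an input $(f_t)$ to $\xi_t=F_t\xi_{t-1}+\Sigma_tf_t$, with $\xi_0=0$. Thus
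$$\xi_t=\sum_{s=1}^tG_{t,s}f_s,\qquad G_{t,s}=F_t\cdots F_{s+1}\Sigma_s .$$
The filter is *stable* if all inverses in (2) exist and $\|G_{t,s}\|\le g\lambda^{t-s}$ for some $g<\infty$ and $\lambda\in(0,1)$.

The centralized estimate $x_{t|t}$ is the output of the filter generated by $\Psi$, with input $\psi_t$. Except in statements about a general $\Theta$, the symbols $\Sigma_t,\Gamma_t,F_t,G_{t,s}$ refer to this filter. The following is assumed throughout.

**Assumption 3.** $\bar\sigma=\sup_t\|\Sigma_t\|<\infty$ and $\tau=\sup_t\operatorname{Tr}\Psi_t<\infty$.

By Lemma 13 below, $\bar\sigma<\infty$ is equivalent to stability of the centralized filter. We put $q=\lambda_{\min}(Q)$ and
$$\rho_\sigma=\left(\frac{\sigma\|A\|^2}{\sigma\|A\|^2+q}\right)^{1/2},\qquad \bar\rho=\rho_{\bar\sigma}.$$

Let $\mathcal U$ be the real spectral subspace of $A$ for the eigenvalues of modulus at least one, and let $n=\dim\mathcal U$. Let the columns of $U\in\mathbb R^{N\times n}$ be an orthonormal basis of $\mathcal U$. Define the invertible matrix $B$ and the matrices $M_k$ by
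$$AU=UB,\qquad M_k=UB^{-k}.$$
If $A$ is Schur, then $n=0$ and all terms involving these matrices are absent.

## 3 Overview of available results

### 3.1 Decoupled local filters

In [1], *structural data fusion* gives node $i$ a deterministic symmetric estimate $\Psi^i_t$ of $\Psi_t$. Its error is measured by
$$\epsilon_t=\max_i\|\Psi^i_t-\Psi_t\|,\qquad \bar\epsilon=\sup_t\epsilon_t .$$
We call the estimates *semidefinite* if they are positive semidefinite before the prior is added, that is, if $\Psi^i_1\succeq P_1^{-1}$ and $\Psi^i_t\succeq0$ for $t\ge2$. Averaging with nonnegative weights gives such estimates. Dynamic consensus and negative weights need not.

Node $i$ runs the filter generated by $\Psi^i$ on the input $\mathring\psi^i_t$. We call this the *basic local filter* and mark its quantities with a superscript $i$. As in the stability analysis of [1], it runs without resets.

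When an estimate is wanted, *signal fusion* applies consensus matrices $W_{t,1},\dots,W_{t,K}$ to the values $I\xi^i_t$. Node $j$ obtains
$$\bar\xi^j_t=\sum_{i=1}^I\ell^{j,i}_t\xi^i_t,\qquad \ell^{j,i}_t=I\,(W_{t,K}\cdots W_{t,1})_{j,i}. \tag{3}$$
The error of this stage is $\eta_t=\max_{i,j}|\ell^{j,i}_t-1|$. For example, let $W$ be constant and symmetric, with $W\mathbf 1=\mathbf 1$ and all other eigenvalues of modulus at most $\lambda_2$. Then $\eta_t\le I\lambda_2^K$. If $\bar\epsilon=\eta_t=0$, then $\bar\xi^j_t=x_{t|t}$.

### 3.2 Available guarantees and their limitations

Let $\bar\gamma=\sup_t\sum_{s=1}^t\|\hat F_{t-1}\cdots\hat F_s\|$, where $\hat F_t$ are the closed-loop matrices of the centralized filter in its usual form ($\hat F_t=F_t$ for $t\ge2$). Let $\beta$ solve $\beta e^\beta=q/(\bar\sigma\|A\|^2)$. Theorem 6 of [1] states that the local filters are stable if the centralized one is stable and
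$$\bar\epsilon\le\epsilon_{\rm MSF}:=\min\left\{\frac{1-e^{-\beta/\sqrt N}}{\bar\sigma},\ \frac1{\bar\gamma\|A\|}\right\}. \tag{4}$$

Under (4), Theorem 9 of [1] bounds the mismatch with $x_{t|t}$. That bound involves the number of nodes and the supremum over time of the second moments of the local signals. It leaves the signal fusion error as an unevaluated term.

The method of [7] propagates a correction matrix at each node and inverts the fused correction matrix to remove the bias. It is optimal when the assumed models are right, and otherwise provides its exact error covariance. We know of no time-uniform bound for it under arbitrary structural errors and inexact consensus.

## 4 Proposed distributed method

We make two changes to the basic method. The first makes the structural estimate semidefinite and caps the local covariance at a design value $\sigma>0$.

The second concerns the modes in $\mathcal U$. On a noise-free trajectory $x_s=M_{t-s}\chi$, with inputs $\mathring\Psi^i_sx_s$, local filter $i$ returns $\Delta^i_t\chi$, where
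$$\Delta^i_t=\sum_{s=1}^tG^i_{t,s}\mathring\Psi^i_sM_{t-s}. \tag{5}$$
This is the correction matrix of [7], restricted to $\mathcal U$. The true state is $U\chi$, so the fused output misses $(U-\sum_i\ell^{j,i}_t\Delta^i_t)\chi$.

We add this missing term, with $\chi$ replaced by a discounted least squares estimate built from
$$z^i_t=\sum_{s=1}^t\rho^{t-s}M_{t-s}^\top\mathring\psi^i_s,\qquad Z^i_t=\sum_{s=1}^t\rho^{t-s}M_{t-s}^\top\mathring\Psi^i_sM_{t-s}, \tag{6}$$
where $\rho=\rho_\sigma$. This auxiliary estimator is a forgetting-factor observer, as in [12,13]. It is suboptimal, but it does not use $\Psi^i_t$. As in Le Cam's one-step estimators, its error is multiplied by a small factor when fusion is accurate. No correction matrix is inverted.

> **Algorithm 1.**
>
> **Initialization.** All nodes know $I,A,Q,P,\mu$ and use the same $U$ and $\sigma$. Set $\rho=\rho_\sigma$. Set $\Gamma^i_1,\xi^i_0,\Delta^i_0,z^i_0,Z^i_0$ to zero.
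>
> **Main iterations.** At each $t\ge1$:
>
> 1. **Structural data fusion.** Obtain a symmetric $\Psi^i_t$ by any procedure.
> 2. **Covariance update.** Compute
> $$\Sigma^i_t=\Big(\big[\Gamma^i_t+[\Psi^i_t]_0\big]_{1/\sigma}\Big)^{-1},\quad F^i_t=\Sigma^i_t\Gamma^i_tA,\quad \Gamma^i_{t+1}=(A\Sigma^i_tA^\top+Q)^{-1}.$$
> 3. **Local filtering.** Compute
> $$\begin{aligned}\xi^i_t&=F^i_t\xi^i_{t-1}+\Sigma^i_t\mathring\psi^i_t, &\Delta^i_t&=F^i_t\Delta^i_{t-1}B^{-1}+\Sigma^i_t\mathring\Psi^i_tU,\\ z^i_t&=\rho B^{-\top}z^i_{t-1}+U^\top\mathring\psi^i_t, & Z^i_t&=\rho B^{-\top}Z^i_{t-1}B^{-1}+U^\top\mathring\Psi^i_tU.\end{aligned}$$
> 4. **Signal fusion.** If an estimate is wanted, fuse these four quantities as in (3), all with the same weights. Node $j$ obtains $\bar\xi^j_t,\bar\Delta^j_t,\bar z^j_t,\bar Z^j_t$ and outputs
> $$\hat x^j_t=\bar\xi^j_t+(U-\bar\Delta^j_t)(\bar Z^j_t)^{-1}\bar z^j_t .$$

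**Remark 4.** Given the local data, steps 2 and 3 cost $O(N^3)$ operations. A message in step 4 has $O(N^2)$ entries, however long ago the last fusion took place. Step 4 does not alter the local states, so its errors never reach later estimates.

## 5 Stability and accuracy analysis

We start with the basic local filters. For $\mathbf u=\operatorname{col}(u_1,\dots,u_t)$, define the symmetric block tridiagonal matrix $H_t(\Theta)$ by
$$\mathbf u^\top H_t(\Theta)\mathbf u=\sum_{s=1}^tu_s^\top\Theta_su_s+\sum_{s=2}^t(u_s-Au_{s-1})^\top Q^{-1}(u_s-Au_{s-1}). \tag{7}$$
The first result shows that the tolerance for arbitrary symmetric errors is
$$\epsilon_\star=\inf_{t\ge1}\lambda_{\min}\big(H_t(\Psi)\big).$$

**Theorem 5.** Let Assumption 3 hold.

(a) If $\kappa=\epsilon_\star-\bar\epsilon>0$, the basic local filters are stable and have $\Sigma^i_t\succ0$. More precisely, $\|G^i_{t,s}\|\le(2/\kappa)\lambda^{t-s}$, where $\lambda\in(0,1)$ solves
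$$\lambda+\lambda^{-1}=2+\frac{\kappa}{2\|Q^{-1}A\|}. \tag{8}$$

(b) If $\epsilon>\epsilon_\star$, there are $\delta_0\in(0,\epsilon)$ and a time $t$ with the following property. For the estimates $\Psi^i_s=\Psi_s-\delta\mathbf I$, we have $\|\Sigma^i_t\|\to\infty$ as $\delta\uparrow\delta_0$, and $\Sigma^i_t$ does not exist for $\delta=\delta_0$.

For semidefinite estimates the tolerance is instead
$$\epsilon_+=\sup_{L\ge0}\ \inf_{s\ge2}\ \inf_{0\ne u\in\mathcal U}\ \max_{0\le k\le L}\frac{\|\Psi_{s+k}A^ku\|}{\|A^ku\|}. \tag{9}$$
It does not depend on $P$ or $Q$, and it equals $\infty$ if $A$ is Schur.

**Theorem 6.** Let Assumption 3 hold.

(a) If the estimates are semidefinite and $\bar\epsilon<\epsilon_+$, the basic local filters are stable.

(b) If $\epsilon>\epsilon_+$, there are semidefinite estimates with $\bar\epsilon\le\epsilon$ for which every basic local filter is well defined, is not stable, and has $\sup_t\|\Sigma^i_t\|=\infty$.

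The next result compares the thresholds.

**Proposition 7.** Under Assumption 3,
$$\frac{1-\bar\rho}{(1+\bar\rho)\bar\sigma}\le\epsilon_\star\le\epsilon_+\qquad\text{and}\qquad \epsilon_{\rm MSF}<\frac{1-\bar\rho^2}{\bar\sigma}\le\epsilon_+ .$$

**Remark 8.** Under Assumption 3 and for semidefinite estimates, Theorem 6 thus implies the stability theorem of [1] and strictly enlarges its range. Without semidefiniteness that theorem fails (Section 8.2), and Theorem 5 replaces it. Both thresholds are worst-case values over errors of a given size. We make no claim about errors exactly at a threshold.

We now turn to accuracy, first for the basic method.

**Theorem 9.** Let Assumption 3 hold.

(a) Let $A$ be Schur, so that $\bar x=\sup_t\|x_t\|_{\mathcal E}<\infty$. Assume the hypothesis of Theorem 5(a) or 6(a), and let $g,\lambda$ be stability constants common to all basic local filters. Then
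$$\|\bar\xi^j_t-x_{t|t}\|_{\mathcal E}\le\frac{g(\tau\bar x+\sqrt\tau)}{1-\lambda}\left(\eta_t+\bar\sigma\,\frac{1+\bar\rho}{1-\bar\rho}\,\bar\epsilon\right).$$

(b) Let $A$ not be Schur. For every $\epsilon>0$, the basic local filters with $\Psi^i_t=\Psi_t+\epsilon\mathbf I$ give
$$\sup_t\Big\|\sum_i\xi^i_t-x_{t|t}\Big\|_{\mathcal E}=\infty .$$

So no positive tolerance protects the basic fused estimate when $A$ is not Schur. Algorithm 1 removes this restriction, along with the thresholds.

**Theorem 10.** Let Assumption 3 hold. Run Algorithm 1 with any $\sigma>0$ and any deterministic symmetric $\Psi^i_t$, possibly unbounded in $t$. There is a constant $c$, depending only on $A,Q,P,\mu,\sigma,\bar\sigma,\tau$, for which the following hold.

(a) The local filters are stable, with $\|G^i_{t,s}\|\le\sigma\rho^{t-s}$.

(b) At every fusion time with $\eta_t<1$, each $\bar Z^j_t$ is invertible and
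$$\|\hat x^j_t-x_{t|t}\|_{\mathcal E}\le\frac{c}{1-\eta_t}.$$

(c) If moreover $\sigma\ge\bar\sigma$, then at those times
$$\|\hat x^j_t-x_{t|t}\|_{\mathcal E}\le\frac{c}{1-\eta_t}\left(\eta_t+\sum_{s=1}^t\rho^{(t-s)/2}\epsilon_s\right).$$

**Remark 11.** For a given $\tau$, the constant depends neither on the number of nodes nor on the fusion schedule. Since $x_{t|t}$ is the conditional mean,
$$\mathcal E\|\hat x^j_t-x_t\|^2=\operatorname{Tr}\Sigma_t+\|\hat x^j_t-x_{t|t}\|_{\mathcal E}^2 .$$
Hence, for $\sigma\ge\bar\sigma$ and $\eta_t\le1/2$, the excess mean square error is $O((\bar\epsilon+\eta_t)^2)$. Old structural errors are forgotten geometrically. By (b), choosing $\sigma$ too small cannot destroy boundedness.

## 6 Proofs of the main results

Section 6.1 relates the filters to the matrices $H_t$, and Section 6.2 treats the modes in $\mathcal U$. The theorems are proved in Sections 6.3 and 6.4. All lemmas are proved in the Appendix.

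### 6.1 Filters as block tridiagonal inverses

Here $\Theta$ is a general symmetric sequence. For fixed $t$, we denote the blocks of $H_t(\Theta)^{-1}$ by $S_{r,s}$. The first lemma is the standard factorization behind Kalman smoothing; see [10].

**Lemma 12.** Suppose that $\Sigma_1,\dots,\Sigma_{t-1}\succ0$. Put $J_s=\Sigma_sA^\top\Gamma_{s+1}$ and $D_s=\Sigma_s^{-1}+A^\top Q^{-1}A$. Then
$$\mathbf u^\top H_t(\Theta)\mathbf u=u_t^\top(\Gamma_t+\Theta_t)u_t+\sum_{s<t}(u_s-J_su_{s+1})^\top D_s(u_s-J_su_{s+1}). \tag{10}$$
In particular, $H_t(\Theta)$ is positive definite, or singular, exactly when $\Gamma_t+\Theta_t$ is. In the positive definite case,
$$S_{s,r}=J_s\cdots J_{r-1}S_{r,r}\quad(s\le r),\qquad S_{t,s}=G_{t,s}.$$

The next two lemmas give decay away from the diagonal. The first quantifies a classical stability argument [9]. The second uses the exponential weights of Combes and Thomas [11].

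**Lemma 13.** If $\Theta_s\succeq0$ and $0\prec\Sigma_s\preceq\sigma\mathbf I$ for all $s$, then for $s\le r\le t$,
$$A^\top\Gamma_{s+1}A\preceq\rho_\sigma^2\Sigma_s^{-1},\qquad \|J_s\cdots J_{r-1}\Sigma_r^{1/2}\|\le\sqrt\sigma\,\rho_\sigma^{r-s},\qquad \|S_{s,r}\|\le\sigma\rho_\sigma^{r-s}.$$
In particular, the filter is stable, with $\|G_{t,s}\|\le\sigma\rho_\sigma^{t-s}$.

**Lemma 14.** If $H_t(\Theta)\succeq\kappa\mathbf I$ with $\kappa>0$, then $\|S_{r,s}\|\le(2/\kappa)\lambda^{|r-s|}$, with $\lambda$ given by (8).

Suppose now that the filter generated by some $\Theta^i$ has positive definite covariances. The identity $X^{-1}-Y^{-1}=-X^{-1}(X-Y)Y^{-1}$ and Lemma 12 give
$$G^i_{t,s}-G_{t,s}=-\sum_{r=1}^tG^i_{t,r}(\Theta^i_r-\Psi_r)S_{r,s}, \tag{11}$$
where $G_{t,s}$ and $S_{r,s}$ belong to the centralized filter.

### 6.2 Backward extrapolation

A trajectory of (1) may grow exponentially. Its past is nevertheless determined by its present, up to an error that is polynomial in the lag.

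**Lemma 15.** There is $c_0\ge1$, depending only on $A$, such that $p_k=c_0(1+k)^N$ has the following properties.

1. $\|M_k\|=\|B^{-k}\|\le p_k$.
2. Let $u_1,\dots,u_t$ be random vectors with $\|u_1\|_{\mathcal E}\le\nu$ and $\|u_s-Au_{s-1}\|_{\mathcal E}\le\nu$ for $2\le s\le t$. Then there is a linear function $\chi$ of $u_t$ such that
$$\|u_s-M_{t-s}\chi\|_{\mathcal E}\le\nu p_{t-s},\qquad 1\le s\le t .$$

### 6.3 Proofs of the stability results

**Proof of Theorem 5.** (a) By (7), $H_t(\Psi^i)\succeq H_t(\Psi)-\bar\epsilon\mathbf I\succeq\kappa\mathbf I$ for all $t$. Induction on $t$ with Lemma 12 gives $\Sigma^i_t\succ0$. Lemmas 12 and 14 then give the bound.

(b) Choose $T$ such that $\delta_0=\min_{s\le T}\lambda_{\min}(H_s(\Psi))<\epsilon$, and let $t$ be the first index attaining this minimum. Lemma 12 gives $\delta_0>0$.

For $\delta\le\delta_0$ and $s<t$ we have $H_s(\Psi)-\delta\mathbf I\succ0$. Hence $\Sigma^i_1,\dots,\Sigma^i_{t-1}$ are positive definite and continuous in $\delta$ on this range. By Lemma 12, $\Gamma^i_t+\Psi^i_t$ is positive definite for $\delta<\delta_0$ and singular at $\delta_0$. It is continuous in $\delta$, so the norm of its inverse tends to infinity. ∎

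**Proof of Theorem 6.** (a) Semidefinite estimates give $\Sigma^i_t\succ0$. By Lemma 13, it suffices to bound $\Sigma^i_t$ for all large $t$. By (10), the minimum of $\mathbf u^\top H_t(\Psi^i)\mathbf u$ for given $u_t$ is $u_t^\top(\Sigma^i_t)^{-1}u_t$. So it suffices to bound $\|u_t\|$, uniformly in large $t$, over all $\mathbf u$ with $\mathbf u^\top H_t(\Psi^i)\mathbf u\le1$.

For such $\mathbf u$, every term in (7) lies in $[0,1]$. Since $Q\preceq P_1$, Lemma 15 applies with $\nu=\|P_1\|^{1/2}$ and gives $\chi$ with $\|u_{t-k}-M_k\chi\|\le\nu p_k$. In particular, $\|u_t\|\le\nu p_0+\|\chi\|$. This settles the case $n=0$.

Let $n>0$. Choose $L$ and $\delta>0$ such that the double infimum in (9) is at least $\bar\epsilon+\delta$, and let $t\ge L+2$. Put $h=\tau+\bar\epsilon$. Then $\|\Psi^i_s\|\le h$ and $\|\Psi^i_su_s\|^2\le h\,u_s^\top\Psi^i_su_s\le h$, so
$$\|\Psi^i_{t-k}M_k\chi\|\le\sqrt h+h\nu p_L,\qquad 0\le k\le L .$$
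If $\chi\ne0$, apply (9) with $s=t-L$ and $u=M_L\chi$. For some $k\le L$ we get
$$\|\Psi^i_{t-k}M_k\chi\|\ge\delta\|M_k\chi\|\ge\delta\|B\|^{-L}\|\chi\|,$$
where we used $\|B\|\ge1$. The last two displays bound $\|\chi\|$ independently of $t$.

(b) Here $n>0$. For every $L$, (9) gives $s\ge2$ and a nonzero trajectory $u_{s+k}=A^ku_s\in\mathcal U$ such that
$$\|\Psi_tu_t\|\le\epsilon\|u_t\|,\qquad s\le t\le s+L. \tag{12}$$
This property passes to subintervals. Taking final parts of long intervals, we obtain infinitely many disjoint intervals that satisfy (12) and have unbounded lengths. Outside them, set $\Psi^i_t=\Psi_t$.

Inside them, use an orthonormal basis whose first vector is $u_t/\|u_t\|$. In this basis write $\Psi_t$ and define $\Psi^i_t$ by
$$\Psi_t=\begin{bmatrix}a&b^\top\\ b&Y\end{bmatrix},\qquad \Psi^i_t=\begin{bmatrix}0&0\\0&Y+a\mathbf I\end{bmatrix}\succeq0 .$$
The difference is a norm-preserving completion in the sense of [14]. Indeed,
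$$(\Psi_t-\Psi^i_t)^2=\operatorname{diag}\big(a^2+\|b\|^2,\ a^2\mathbf I+bb^\top\big),$$
so $\|\Psi_t-\Psi^i_t\|=\|\Psi_tu_t\|/\|u_t\|\le\epsilon$.

Since $\Psi^i_tu_t=0$, we have $F^i_tu_{t-1}=\Sigma^i_t(\Gamma^i_t+\Psi^i_t)u_t=u_t$ for $s<t\le s+L$. Lemma 15 gives $\|u_s\|\le p_L\|u_{s+L}\|$. Therefore
$$p_L^{-1}\le\|F^i_{s+L}\cdots F^i_{s+1}\|=\|G^i_{s+L,s+1}\Gamma^i_{s+1}A\|\le q^{-1}\|A\|\,\|G^i_{s+L,s+1}\| .$$
As $L$ is unbounded and $p_L$ is polynomial, the filter is not stable. By Lemma 13, $\Sigma^i_t$ is unbounded. ∎

**Proof of Proposition 7.** The norm of a symmetric block matrix is at most the largest row sum of its block norms. Lemma 13 thus gives $\|H_t(\Psi)^{-1}\|\le\bar\sigma(1+\bar\rho)/(1-\bar\rho)$, which is the lower bound on $\epsilon_\star$. Theorems 5(a) and 6(b) give $\epsilon_\star\le\epsilon_+$.

Since $\beta>0$, we have $e^\beta<1+\beta e^\beta=\bar\rho^{-2}$. Hence $\bar\sigma\epsilon_{\rm MSF}\le1-e^{-\beta}<1-\bar\rho^2$.

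Finally, suppose that $\epsilon_+<\epsilon<(1-\bar\rho^2)/\bar\sigma$. Take a trajectory as in (12) and put $V_t=u_t^\top\Sigma_t^{-1}u_t$. By Lemma 13, for $s<t\le s+L$,
$$V_t=u_{t-1}^\top A^\top\Gamma_tAu_{t-1}+u_t^\top\Psi_tu_t\le\bar\rho^2V_{t-1}+\epsilon\bar\sigma V_t .$$
So $V_{s+L}/V_s\le\big(\bar\rho^2/(1-\epsilon\bar\sigma)\big)^L$, which decays geometrically. However, $V_{s+L}\ge\|u_s\|^2/(\bar\sigma p_L^2)$ and $V_s\le(q^{-1}+\tau)\|u_s\|^2$. This is a contradiction for large $L$. ∎

### 6.4 Proofs of the accuracy results

We need three more lemmas. The first bounds sums over the nodes without a factor $I$.

**Lemma 16.** Let $X^1,\dots,X^I$ be deterministic matrices of norm at most $m$, and let $u$ be any random vector. Then
$$\Big\|\sum_iX^i(\mathring\psi^i_s-\mathring\Psi^i_su)\Big\|_{\mathcal E}\le m\big(\tau\|x_s-u\|_{\mathcal E}+\sqrt\tau\big).$$

The second shows that the auxiliary least squares problem is uniformly well posed.

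**Lemma 17.** For all $t\ge1$, we have $\sum_{s=1}^tG_{t,s}\Psi_sM_{t-s}=U$. Moreover, $Z_t:=\sum_iZ^i_t\succeq\zeta\mathbf I$, where $\zeta>0$ depends only on $A,Q,\sigma,\bar\sigma,\tau$.

The third shows that the covariance cap adds an error of the same order as the one already present.

**Lemma 18.** In Algorithm 1, put $\Theta^i_t=(\Sigma^i_t)^{-1}-\Gamma^i_t$. Then $\Theta^i_t\succeq0$ and $0\prec\Sigma^i_t\preceq\sigma\mathbf I$. If $\sigma\ge\bar\sigma$, then also
$$\|\Theta^i_t-\Psi_t\|\le3\sum_{s=1}^t\rho^{2(t-s)}\epsilon_s .$$

In both proofs below we fix $t$ and $j$, and write
$$\ell^i=\ell^{j,i}_t,\qquad X^i_s=\ell^iG^i_{t,s}-G_{t,s},\qquad m_s=\max_i\|X^i_s\| .$$

**Proof of Theorem 9.** (a) We have $\bar\xi^j_t-x_{t|t}=\sum_s\sum_iX^i_s\mathring\psi^i_s$. Lemma 16 with $u=0$ bounds its norm by $(\tau\bar x+\sqrt\tau)\sum_sm_s$. By (11) and Lemma 13,
$$m_s\le\eta_tg\lambda^{t-s}+g\bar\epsilon\bar\sigma\sum_{r=1}^t\lambda^{t-r}\bar\rho^{|r-s|}.$$
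Summing over $s$ gives the claim.

(b) All nodes have the same $\Gamma^i_t$, which we call $\Gamma'_t$. It satisfies $0\preceq\Gamma'_t\preceq Q^{-1}$. Put $e_t=x_t-\sum_i\xi^i_t$. Summing the local recursions gives, for $t\ge2$,
$$(\Gamma'_t+\Psi_t+\epsilon\mathbf I)e_t=\Gamma'_t(Ae_{t-1}+w_t)+\epsilon x_t-(\psi_t-\Psi_tx_t).$$
Here $\|\psi_t-\Psi_tx_t\|_{\mathcal E}\le\sqrt\tau$, and we also have $\|x_t-x_{t|t}\|_{\mathcal E}^2\le N\bar\sigma$. A bounded mismatch would therefore make $\|e_t\|_{\mathcal E}$ bounded, and then $\|x_t\|_{\mathcal E}$ as well. But $\|A^k\|\ge1$ for all $k$, so $\|x_t\|_{\mathcal E}^2\ge q\sum_{k=0}^{t-1}\|A^k\|^2\ge qt$. ∎

**Proof of Theorem 10.** (a) Local filter $i$ is the filter generated by $\Theta^i$. The bound follows from Lemmas 18 and 13.

(b) Unrolling step 3 gives (5) and (6). Since $1-\eta_t\le\ell^i\le2$ and $Z^i_t\succeq0$, Lemma 17 gives $\bar Z^j_t\succeq(1-\eta_t)\zeta\mathbf I$. Put $\hat\chi=(\bar Z^j_t)^{-1}\bar z^j_t$.

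Apply Lemma 15 to $x_1,\dots,x_t$ with $\nu=\|x_1\|_{\mathcal E}\ge(\operatorname{Tr}Q)^{1/2}$, and let $\chi$ be the resulting vector. By (6),
$$\hat\chi-\chi=(\bar Z^j_t)^{-1}\sum_{s=1}^t\sum_i\ell^i\rho^{t-s}M_{t-s}^\top\big(\mathring\psi^i_s-\mathring\Psi^i_sM_{t-s}\chi\big).$$
Lemma 16 yields
$$\|\hat\chi-\chi\|_{\mathcal E}\le\frac{c_1}{1-\eta_t},\qquad c_1=\frac2\zeta\sum_{k\ge0}\rho^kp_k(\tau\nu p_k+\sqrt\tau)<\infty .$$
Consequently, $\|x_s-M_{t-s}\hat\chi\|_{\mathcal E}\le(\nu+c_1)p_{t-s}/(1-\eta_t)$.

Put $r^i_s=\mathring\psi^i_s-\mathring\Psi^i_sM_{t-s}\hat\chi$. By (5) and Lemma 17, respectively,
$$\hat x^j_t=U\hat\chi+\sum_{s,i}\ell^iG^i_{t,s}r^i_s,\qquad x_{t|t}=U\hat\chi+\sum_{s,i}G_{t,s}r^i_s .$$
The term $U\hat\chi$, which carries the growth of the state, cancels in the difference. Applying Lemma 16 again,
$$\|\hat x^j_t-x_{t|t}\|_{\mathcal E}\le\frac{c_2}{1-\eta_t}\sum_{s=1}^tp_{t-s}m_s,\qquad c_2=\tau(\nu+c_1)+\sqrt\tau. \tag{13}$$
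Part (b) follows, because $m_s\le2\sigma\rho^{t-s}+\bar\sigma\bar\rho^{t-s}$.

(c) Now Lemma 13 applies to the centralized filter with the constants $\sigma$ and $\rho$. Put $E_t=\sum_{k=1}^t\rho^{(t-k)/2}\epsilon_k$. For $r,s\le t$, the number $t-r+|r-s|$ is at least $t-r$ and at least $t-s$, so it is at least their average. Hence (11) and Lemma 18 give
$$\|G^i_{t,s}-G_{t,s}\|\le3\sigma^2\rho^{(t-s)/2}\sum_{r=1}^t\rho^{(t-r)/2}\sum_{k=1}^r\rho^{2(r-k)}\epsilon_k\le\frac{3\sigma^2}{1-\rho}\,\rho^{(t-s)/2}E_t .$$
Therefore
$$m_s\le\rho^{(t-s)/2}\Big(\sigma\eta_t+\frac{3\sigma^2}{1-\rho}E_t\Big).$$
Insert this into (13) and use $\sum_kp_k\rho^{k/2}<\infty$. Taking $c$ as the larger of the constants from (b) and (c) completes the proof. ∎

## 7 About computing the thresholds

By Lemma 12, $\epsilon_\star$ is the supremum of the $\epsilon$ for which recursion (2), with $\Theta_t=\Psi_t-\epsilon\mathbf I$, keeps $\Sigma_t\succ0$ for all $t$. This is the known Riccati test for an a posteriori $H_\infty$ state estimator of level $\epsilon^{-1/2}$ [8]. Theorem 5 thus identifies the tolerance of the local filters with a classical quantity. Bisection over a finite horizon gives upper bounds that decrease to $\epsilon_\star$ as the horizon grows. Proposition 7 gives a lower bound.

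The threshold $\epsilon_+$ has a closed form in a case that includes integrator chains with constant sensors.

**Proposition 19.** Let $\Psi_t=\Psi_2$ for all $t\ge2$. Suppose that $n>0$ and that all eigenvalues of $B$ are real and positive. Then $\epsilon_+$ is the minimum of $\|\Psi_2v\|$ over the unit eigenvectors $v\in\mathcal U$ of $A$.

**Proof.** Taking $u=v$ in (9) gives $\epsilon_+\le\|\Psi_2v\|$. Conversely, let $\epsilon>\epsilon_+$. For each $L$, consider the unit vectors $u\in\mathcal U$ with $\|\Psi_2A^ku\|\le\epsilon\|A^ku\|$ for all $k\le L$. These sets are nonempty, compact and nested, so they share a point $u$. By the Jordan form, $A^ku/\|A^ku\|$ converges to a unit eigenvector $v\in\mathcal U$. Hence $\|\Psi_2v\|\le\epsilon$. ∎

## 8 Examples

In this section, values of the structural data are given before the prior is added.

### 8.1 The gain over (4) is unbounded

Let $A=Q=P=\mathbf I$ and let the structural data be $\mathbf I/2$. Then $\Sigma_t=\mathbf I$ and $\beta e^\beta=1$, so $\epsilon_{\rm MSF}<0.57/\sqrt N$. On the other hand, (7) gives $\epsilon_\star\ge1/2$ and (9) gives $\epsilon_+=1/2$. Hence $\epsilon_\star=\epsilon_+=1/2$ in every dimension.

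### 8.2 Condition (4) needs semidefiniteness

Let $N=1$, $A=0.9$, $Q=1$, $P=5$ and $I=21$. Let $C^1_t=1$ and $R^1_t=505$, and let $C^i_t=0$ for $i>1$. Then $\Sigma_t=5$, the closed-loop matrix is $90/101$, $\bar\gamma=101/11$ and $\beta>0.2$. It follows that $\epsilon_{\rm MSF}>0.036$.

For time-invariant sensors, [1] fuses the structural data only once. Do this with one step of $W=\frac1{14}\mathbf 1\mathbf 1^\top-\frac12\mathbf I$, whose eigenvalues are $1$ and $-1/2$. Node 1 obtains $\theta=-9/505$ and the other nodes obtain $1.5/505$. Thus $\bar\epsilon=10/505<0.02$, and (4) holds.

Unless its recursion breaks down, node 1 has $\Sigma^1_t=b_t/d_t$ and $G^1_{t,s}=A^{t-s}b_s/d_t$, where
$$\begin{bmatrix}b_t\\ d_t\end{bmatrix}=\begin{bmatrix}A^2&1\\ \theta A^2&1+\theta\end{bmatrix}\begin{bmatrix}b_{t-1}\\ d_{t-1}\end{bmatrix},\qquad b_0=5,\quad d_0=1 .$$
This matrix has determinant $A^2$ and trace $1.81-9/505\in(0,2A)$. Its eigenvalues are therefore non-real, of modulus $A$. So $A^{-t}d_t$ is bounded and $A^{-s}b_s$ is a nonzero sinusoid. It follows that $\sum_s|G^1_{t,s}|\to\infty$, and the local filter is not even bounded-input bounded-output stable.

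The proof of [1, Lemma 16] uses that adding $\Psi^i_t$ to two positive definite matrices does not increase their Riemannian distance. That step requires $\Psi^i_t\succeq0$.

## 9 Conclusion

For bounded structural data and a stable centralized filter, we found the exact error tolerance of the decoupled local filters of [1]. It is $\epsilon_\star$ for arbitrary symmetric estimates and $\epsilon_+$ for semidefinite ones. When the plant is not asymptotically stable, no positive tolerance guarantees a bounded error for the basic fused estimate.

The proposed variant has stable local filters for all structural errors. Its estimation error is bounded at arbitrary fusion times, as long as $\eta_t$ stays uniformly below one. Given also a valid bound on the centralized covariance, its mismatch with the centralized filter is at most linear in the fusion errors.

## Appendix A. Proofs

**Proof of Lemma 12.** Completing the square and using the matrix inversion lemma gives
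$$u^\top\Sigma_s^{-1}u+(v-Au)^\top Q^{-1}(v-Au)=(u-J_sv)^\top D_s(u-J_sv)+v^\top\Gamma_{s+1}v .$$
Applying this for $s=1,\dots,t-1$ gives (10). The change of variables in (10) is invertible and $D_s\succ0$. This proves the statement on definiteness and singularity.

In the positive definite case, let $\mathbf u\sim\mathcal N(0,H_t(\Theta)^{-1})$. By (10), $u_t$ and the vectors $u_s-J_su_{s+1}$ are independent, and $S_{t,t}=\Sigma_t$. Hence $S_{s,r}=J_sS_{s+1,r}$ for $s<r$. Finally, $\Sigma_rJ_{r-1}^\top=F_r\Sigma_{r-1}$, so $S_{t,s}=\Sigma_tJ_{t-1}^\top\cdots J_s^\top=G_{t,s}$. ∎

**Proof of Lemma 13.** From $A\Sigma_sA^\top\preceq(\sigma\|A\|^2/q)Q$ we get $A\Sigma_sA^\top\preceq\rho_\sigma^2\Gamma_{s+1}^{-1}$. This says that $\|\Sigma_s^{1/2}A^\top\Gamma_{s+1}^{1/2}\|\le\rho_\sigma$, which is equivalent to the first claim.

Since $\Gamma_{s+1}\preceq\Sigma_{s+1}^{-1}$,
$$\|\Sigma_s^{-1/2}J_s\Sigma_{s+1}^{1/2}\|\le\|\Sigma_s^{1/2}A^\top\Gamma_{s+1}^{1/2}\|\,\|\Gamma_{s+1}^{1/2}\Sigma_{s+1}^{1/2}\|\le\rho_\sigma .$$
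Multiplying these bounds gives the second claim.

Drop the terms of (7) with index above $r$, which are nonnegative, and use (10) at time $r$. This gives $\mathbf u^\top H_t(\Theta)\mathbf u\ge u_r^\top\Sigma_r^{-1}u_r$. The minimum of the left side for given $u_r$ is $u_r^\top S_{r,r}^{-1}u_r$, so $S_{r,r}\preceq\Sigma_r$. Hence $\|\Sigma_r^{-1/2}S_{r,r}\|\le\sqrt\sigma$. The third claim now follows from the second and Lemma 12. ∎

**Proof of Lemma 14.** Write $H=H_t(\Theta)=H_0+E+E^\top$, where $H_0$ is block diagonal and $E$ contains the subdiagonal blocks $-Q^{-1}A$. Then $\|E\|\le\|Q^{-1}A\|$. With $T=\operatorname{diag}(\lambda^{-s}\mathbf I)_{s=1}^t$, we have $THT^{-1}=H_0+\lambda^{-1}E+\lambda E^\top$. By (8), the symmetric part of this matrix is
$$H+\frac{\kappa}{4\|Q^{-1}A\|}(E+E^\top)\succeq\frac\kappa2\mathbf I .$$
So $\|TH^{-1}T^{-1}\|\le2/\kappa$. Its $(r,s)$ block is $\lambda^{s-r}S_{r,s}$, which proves the claim for $r\ge s$. The other case follows by symmetry. ∎

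**Proof of Lemma 15.** The spectral radius of $B^{-1}$ is at most one, so $\|B^{-k}\|=O((1+k)^{N-1})$. Let $\Pi$ be the spectral projector of $A$ onto $\mathcal U$. Put $\chi_s=U^\top\Pi u_s$, $\chi=\chi_t$ and $\omega_s=u_s-Au_{s-1}$. Then $\Pi u_s=U\chi_s$ and $\chi_s=B\chi_{s-1}+U^\top\Pi\omega_s$. Solving backwards,
$$u_s-M_{t-s}\chi=(\mathbf I-\Pi)u_s-\sum_{r=s+1}^tM_{r-s}U^\top\Pi\omega_r .$$
The first term has norm at most $\nu\sum_{k\ge0}\|A^k(\mathbf I-\Pi)\|$, and this series converges. The second has norm at most $\nu\|\Pi\|\sum_{k=1}^{t-s}\|B^{-k}\|$. Both claims follow for $c_0$ large enough. ∎

**Proof of Lemma 16.** Write $\mathring\psi^i_s-\mathring\Psi^i_su=\mathring\Psi^i_s(x_s-u)+n^i_s$. The first part is handled by
$$\Big\|\sum_iX^i\mathring\Psi^i_s\Big\|\le m\sum_i\operatorname{Tr}\mathring\Psi^i_s\le m\tau .$$
For $s\ge2$, the $n^i_s$ are independent and centered, with covariances $\mathring\Psi^i_s$. Hence $\|\sum_iX^in^i_s\|_{\mathcal E}^2\le m^2\operatorname{Tr}\Psi_s\le m^2\tau$.

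For $s=1$, this sum has the additional independent centered term $(I^{-1}\sum_iX^i)P_1^{-1}(A\mu-x_1)$. Its mean square is at most $m^2\operatorname{Tr}P_1^{-1}$. Since $\Psi_1$ includes $P_1^{-1}$, the same total bound holds. ∎

**Proof of Lemma 17.** Call the sum $\Delta_t$. Then $\Delta_1=\Sigma_1\Psi_1U=U$. By induction and $AUB^{-1}=U$,
$$\Delta_t=F_t\Delta_{t-1}B^{-1}+\Sigma_t\Psi_tU=\Sigma_t(\Gamma_t+\Psi_t)U=U .$$
With Lemma 13, this gives for every $\chi\in\mathbb R^n$
$$\|\chi\|\le\bar\sigma\sum_{k=0}^{t-1}\bar\rho^k\|\Psi_{t-k}M_k\chi\| .$$
Choose $L\ge1$ with $\bar\sigma\tau\sum_{k\ge L}\bar\rho^kp_k\le1/2$. The terms with $k\ge L$ then contribute at most $\|\chi\|/2$. For the remaining terms, (6) gives $\|\Psi_{t-k}M_k\chi\|^2\le\tau\rho^{-L}\chi^\top Z_t\chi$. Hence
$$\|\chi\|/2\le L\bar\sigma\big(\tau\rho^{-L}\chi^\top Z_t\chi\big)^{1/2},$$
and we may take $\zeta=\rho^L/(4L^2\bar\sigma^2\tau)$. ∎

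**Proof of Lemma 18.** Put $\Omega=\Gamma^i_t+[\Psi^i_t]_0$, $\omega=\lambda_{\min}(\Omega)$ and $\alpha=\max\{0,\sigma^{-1}-\omega\}$. By construction, $0\prec\Sigma^i_t\preceq\sigma\mathbf I$ and
$$0\preceq[\Psi^i_t]_0\preceq\Theta^i_t\preceq[\Psi^i_t]_0+\alpha\mathbf I .$$
Since $\Psi^i_t\succeq-\epsilon_t\mathbf I$, we have $\Psi^i_t\preceq[\Psi^i_t]_0\preceq\Psi^i_t+\epsilon_t\mathbf I$. Therefore, at every time,
$$\Psi_t-\epsilon_t\mathbf I\preceq[\Psi^i_t]_0\preceq\Theta^i_t\preceq\Psi_t+(2\epsilon_t+\alpha)\mathbf I. \tag{14}$$
It remains to show that $\alpha\le\sum_{s\le t}\rho^{2(t-s)}\epsilon_s$ when $\sigma\ge\bar\sigma$. We may assume $\alpha>0$.

Let $u_t$ be a unit eigenvector of $\Omega$ for $\omega$, so that $(\Sigma^i_t)^{-1}u_t=\sigma^{-1}u_t$. Define $u_s=J^i_su_{s+1}$ for $s<t$. Lemma 13, applied to $\Theta^i$, gives
$$\|u_s\|\le\sqrt\sigma\,\rho^{t-s}\|(\Sigma^i_t)^{-1/2}u_t\|=\rho^{t-s}.$$
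Let $\Theta'=(\Theta^i_1,\dots,\Theta^i_{t-1},[\Psi^i_t]_0)$. We use (10) for $\Theta'$, then (14), and then (10) for $\Psi$:
$$\omega=\mathbf u^\top H_t(\Theta')\mathbf u\ge\mathbf u^\top H_t(\Psi)\mathbf u-\sum_{s=1}^t\epsilon_s\|u_s\|^2\ge u_t^\top\Sigma_t^{-1}u_t-\sum_{s=1}^t\rho^{2(t-s)}\epsilon_s .$$
Since $u_t^\top\Sigma_t^{-1}u_t\ge\bar\sigma^{-1}\ge\sigma^{-1}$, the bound on $\alpha$ follows. ∎
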